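\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{cor}[theorem]{{\sc Corollary}}
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\numberwithin{equation}{section}

\def\rr{\mathbb R}
\def\cc{\mathbb C}
\def\hh{\mathbb H}
\def\erw{\mathbb E}
\def\frp{\mathfrak p}
\def\cald{\mathcal D}
\def\caln{\mathcal N}
\def\calg{\mathcal G}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\def\sine{\mathrm{Sine}}

\begin{document}

\title[The threefold way for Wigner matrices]
{Dyson's threefold way for Wigner matrices: Arbitrary symmetry groups and
random Cayley graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
According to Dyson, a hermitian matrix that commutes with a group of unitary
and antiunitary operators splits into real, complex and quaternionic blocks.
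For the standard Gaussian matrix with these symmetries, the blocks are
independent GOE, GUE and GSE matrices. We show that this picture persists on
the scale of single eigenvalues when the Gaussian coordinates are replaced by
independent standardized variables with bounded moments. Any fixed number of
blocks of diverging size have asymptotically independent sine process
statistics at fixed bulk energies, whatever the group and its order. This
covers dense random Cayley graphs of arbitrary finite groups. For real
$N\times N$ matrices invariant under a free permutation action, we also
identify the bulk statistics of the whole spectrum, with forced degeneracies
removed, as a superposition of sine processes and a Poisson process. This second
result assumes either that the group has $N^{o(1)}$ irreducible characters, or
that the entries have bounded Fisher information and blocks of bounded size are
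negligible.
\end{abstract}

\maketitle

\section{Introduction}

Dyson's ``threefold way'' (\cite{Dyson}) is a theorem of algebra. The hermitian
matrices commuting with a group of unitary symmetries and time reversals form a
direct sum of spaces of real symmetric, complex hermitian and quaternion
self-dual matrices, called sectors. Its use in physics rests on a
probabilistic postulate. A typical Hamiltonian with the given symmetries should
have GOE, GUE or GSE statistics in each sector, and different sectors should be
independent, so that the observed spectrum is an independent superposition
(\cite{RP}). For discrete symmetries this predicts, for instance, GUE
statistics in the presence of time reversal invariance (\cite{KR}) and GSE
statistics in the absence of spin (\cite{JMS}). Level spacings of Cayley graphs
have been examined numerically in \cite{LR}.

For Gaussian matrices the postulate is immediate. For other entry
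distributions, the change of basis which exhibits the sectors destroys
independence, both within a sector and between sectors. Schenker and
Schulz-Baldes (\cite{SSB}) proposed to treat symmetries as a form of
dependence, encoded by an equivalence relation on the matrix positions.
Hofmann-Credner and Stolz (\cite{HCS}) used this device to obtain Wigner
theorems for all classical symmetric spaces. These results concern the global
eigenvalue density, which does not distinguish the three types, and they
require equivalence classes of size $o(N)$ on average. The purpose of the
present paper is to prove the postulate itself, with no restriction on the
symmetry group.

Let $\calg$ be any group of unitary and antiunitary operators on $\cc^N$, and
let $\frp$ be the space of hermitian matrices commuting with $\calg$, with inner
product $\Tr XY$. By Dyson's theorem, $\frp$ is an orthogonal sum of $k$
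sectors. The $j$th sector is isomorphic to the space of hermitian
$n_j\times n_j$ matrices over $\rr$, $\cc$ or $\hh$, and we put $\beta_j=1,2,4$
accordingly. Each of the $n_j$ eigenvalues of the component $X_j$ occurs with a
fixed multiplicity $\mu_j$ in the spectrum of $X\in\frp$. Let $(e_\alpha)$ be an
orthonormal basis of $\frp$, or more generally a finite family with
$\sum_\alpha(\Tr e_\alpha Y)^2=\Tr Y^2$ for all $Y\in\frp$. By a {\it Wigner
matrix with symmetry group $\calg$} we mean $X=\sum_\alpha\xi_\alpha e_\alpha$,
where the $\xi_\alpha$ are independent real random variables with
\begin{equation}\label{mom}
\erw\xi_\alpha=0,\qquad \erw\xi_\alpha^2=1,\qquad
\erw|\xi_\alpha|^p\le C_p\quad\text{for all }p.
\end{equation}
Everything except the constants $C_p$ may depend on $N$. An example is the
average over $\calg$ of an ordinary Wigner matrix with the covariance of the
GUE. We normalize the sectors by setting
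$$H_j=\big(2\mu_j/(\beta_jn_j)\big)^{1/2}X_j .$$
Write $\rho(E)=(2\pi)^{-1}\sqrt{(4-E^2)_+}$ for the semicircle density, and
$\sine_\beta$ for the bulk limit, of intensity one, of the eigenvalues of the
GOE, GUE or GSE.

\begin{theorem}\label{main}
Let $l$ be fixed. For each $N$ choose $l$ distinct sectors, labelled
$1,\ldots,l$, of fixed types $\beta_1,\ldots,\beta_l$ and with sizes
$n_j\to\infty$. Choose energies $E_j$ in a fixed compact subset of $(-2,2)$.
Then, under condition \eqref{mom}, the point processes
$$\sum_{\lambda\in\operatorname{spec}H_j}\delta_{n_j\rho(E_j)(\lambda-E_j)},
\qquad j=1,\ldots,l,$$
converge jointly to independent processes $\sine_{\beta_j}$. The convergence
holds in law and for all mixed moments of continuous, compactly supported linear
statistics.
\end{theorem}

No relation between the sizes $n_j$ is required, and there is no averaging over
the energy.

The basic case, in which symmetry just means repetition of entries, is that of
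a finite group $\Gamma$ acting freely on the index set, with $M\ge1$ orbits.
Put $N=M|\Gamma|$, take independent variables $\xi(a,b,g)$ satisfying
\eqref{mom}, and define
\begin{equation}\label{free}
Y_{(a,g),(b,h)}=\xi(a,b,g^{-1}h),\qquad X_\Gamma=\frac{Y+Y^T}{\sqrt{2N}},
\end{equation}
where $a,b\le M$ and $g,h\in\Gamma$. Then $\sqrt{M/2}\,X_\Gamma$ is a Wigner
matrix for the group generated by $\Gamma$ and complex conjugation. The sectors
correspond to the irreducible characters of $\Gamma$ up to conjugation. A
character of degree $d$ gives
$$(\beta,n,\mu)=(1,Md,d),\quad(2,Md,2d),\quad(4,Md/2,2d)$$
according as its Frobenius-Schur indicator is $1$, $0$ or $-1$. In each case
$\beta n/2\mu=M/2$, so the components of $X_\Gamma$ are exactly the $H_j$. Order
them by decreasing size and put $K=\sum_jn_j$ and $w_j=n_j/K$, with $w_j=0$ for
$j>k$.

\begin{theorem}\label{super}
Consider \eqref{free} for any sequence of pairs $(M,\Gamma)$ with
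$N\to\infty$. Assume one of the following.
\begin{itemize}
\item[(a)] The $\xi_\alpha$ have absolutely continuous densities $f_\alpha$ with
$\int(f_\alpha')^2/f_\alpha\le C$, and $\sum_{j:\,n_j\le L}w_j\to0$ for every
$L$. The latter is automatic if $M\to\infty$.
\item[(b)] The number of irreducible characters of $\Gamma$ is $N^{o(1)}$.
\end{itemize}
Pass to a subsequence along which, for each $j$, $w_j\to\omega_j$ and $\beta_j$
is eventually constant if $\omega_j>0$. Then for every $E\in(-2,2)$ the process
$$\sum_{j=1}^k\ \sum_{\lambda\in\operatorname{spec}H_j}
\delta_{K\rho(E)(\lambda-E)}$$
converges in law to the independent superposition of processes
$\sine_{\beta_j}$, dilated to intensity $\omega_j$, and a Poisson process of
intensity $1-\sum_j\omega_j$.
\end{theorem}

Here are three examples. For the quaternion group of order eight and
$M\to\infty$, the limit consists of four copies of $\sine_1$ and one of
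$\sine_4$, each of intensity $1/5$, although the matrix is real. For the affine
group of a field with $q$ elements, with $q,M\to\infty$ and under (a) or (b),
we obtain $\sine_1$ with intensity $2/3$ and a Poisson process with intensity
$1/3$. These are the statistics of Berry and Robnik (\cite{BR}). Finally, select
each $s\in\Gamma$ independently with a fixed probability in $(0,1)$, and form
the Cayley multigraph with edges $\{g,gs\}$. Up to a scalar factor and one
trivial eigenvalue, its spectrum is that of \eqref{free} with $M=1$. So it has
Wigner-Dyson statistics in every irreducible representation of diverging degree.
For the symmetric groups, (b) holds and $w_1\to0$. Hence all but two
representations have GOE statistics, while the spectrum as a whole is
Poissonian. We do not know whether the smoothness assumption in (a) can be
dropped.

Let us compare this with earlier work. Bulk universality for correlated entries
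is proved in \cite{AEK,Che,EKS}. These papers assume that the covariance
dominates a multiple of that of the GOE or GUE, which rules out further exact
symmetries. Moreover, strong dependence is confined to neighbourhoods of at
most $N^{1/2-\eps}$ entries, a restriction which persists in the recent work
\cite{EL}. For fixed $\Gamma$, a single real or complex sector falls under this
theory. In a sector of a Cayley graph, by contrast, every entry may depend on
all the variables. Alt (\cite{Alt}) obtained a local semicircle law in the
presence of one additional reflection. For matrices with only $O(N)$
independent entries, global limit laws are known, see \cite{Ad} for convolution
operators on groups and \cite{BT} for other patterns. The universality
principle of \cite{BvH} applies to the sectors, but does not resolve single
eigenvalues.

We proceed as follows. Section \ref{notat} collects notation. In Section
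\ref{local} we prove a local law for one sector, using no property of the
$e_\alpha$ except the covariance they generate. Since matrix entries are
meaningless in this generality, the usual entrywise bounds are replaced by a
two-resolvent bound in Hilbert-Schmidt norm, of the kind found for Wigner
matrices in \cite{CES}. The proof follows the ``zigzag'' scheme of \cite{CEH}.
The main point is that this bound controls its own derivatives in the
directions $e_\alpha$. It allows us to add a small Gaussian element of $\frp$,
after which the sectors are conditionally independent. Section \ref{dbm} shows
that this Gaussian component produces the sine process at a fixed energy. For
$\beta=1,2$ this is essentially the theorem of \cite{LSY}. We need $\beta=4$ as
well, and test functions below the level spacing, so we give a proof, which
draws on ideas from \cite{BEYY,LSY,Bo,HL}. In Section \ref{sup} we deduce the
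two theorems.

\section{Background and notation}\label{notat}

For $n\times n$ matrices write $\langle A\rangle=n^{-1}\Tr A$ and
$\|A\|_2^2=\Tr A^*A$, and let $\|A\|$ be the operator norm. An event has
overwhelming probability if its complement has probability $O(n^{-D})$ for every
$D$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le n^\eps b$ with
overwhelming probability for every $\eps>0$. For positive matrices this refers
to the operator order. All such bounds are uniform in the family $(e_\alpha)$
and in the laws satisfying \eqref{mom}. Bounds that are uniform in spectral
parameters or times hold for all of them simultaneously, by the usual net
argument. A continuous martingale with quadratic variation $O_\prec(\sigma^2)$
is $O_\prec(\sigma)$.

In this section and the next, quaternionic matrices are regarded as complex
matrices of twice the size, and $n$ is the complex size. A single sector has the
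form $H=\sum_\alpha\xi_\alpha Z_\alpha$ with deterministic $Z_\alpha$. If the
$g_\alpha$ are independent standard Gaussians, then $\sum g_\alpha e_\alpha$ is
the standard Gaussian element of $\frp$. Its normalized components
$W=\sum g_\alpha Z_\alpha$ are therefore independent GOE, GUE and GSE matrices
with limiting density $\rho$. In particular
\begin{equation}\label{cov}
\sum_\alpha Z_\alpha AZ_\alpha=\langle A\rangle+\frac\iota nA^\dagger,\qquad
\sum_\alpha|\Tr Z_\alpha A|^2\le\frac2n\|A\|_2^2 .
\end{equation}
Here $\iota=1,0,-1$ for $\beta=1,2,4$, and $\dagger$ is the transpose or, for
$\beta=4$, the symplectic dual. When $\iota\ne0$, resolvents are fixed by
$\dagger$. It follows that
\begin{equation}\label{sizes}
\|Z_\alpha\|_2^2\le\frac2n,\quad \sum_\alpha\|Z_\alpha\|_2^2\le2n,\quad
\sum_\alpha|\Tr Z_\alpha|^2\le2,\quad
\sum_\alpha Z_\alpha RZ_\alpha\le2\langle R\rangle
\end{equation}
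for $R\ge0$. For even $p$, the noncommutative Rosenthal inequality (\cite{JX})
bounds $\erw\Tr H^p$ by a constant times
$\Tr(\sum Z_\alpha^2)^{p/2}+\sum\erw\xi_\alpha^p\Tr Z_\alpha^p=O(n)$. Thus
$\|H\|\prec1$.

We interpolate, in all sectors at once, by $H(t)=\sqrt{1-t}\,H+\sqrt t\,W$. Let
$\partial_\alpha$ be the derivative with respect to the $\alpha$th coefficient.
For a smooth function $F$, integrate by parts in $g_\alpha$ and expand in
$\xi_\alpha$ around $0$. The terms of order at most two cancel, so that
\begin{equation}\label{lind}
\Big|\frac d{dt}\erw F(H(t))\Big|\le C\sum_\alpha\erw\Big[(1+|\xi_\alpha|)^3
\sup_{|s|\le|\xi_\alpha|}|\partial_\alpha^3F(H(t)+sZ_\alpha)|\Big].
\end{equation}
In our applications $|\partial_\alpha^3F|\le n^C\|Z_\alpha\|_2^2$
deterministically, summed over the sectors involved. By \eqref{sizes} we may
therefore restrict the $\alpha$th term to an event of overwhelming probability
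depending on $\alpha$, however many indices $\alpha$ there are. In particular we
may assume $|\xi_\alpha|\le n^\delta$, for any fixed $\delta>0$.

For a configuration $x=(x_1\le\cdots\le x_n)$ and $\im z>0$, put
$$\caln_x(u)=\#\{i:x_i\le u\},\qquad P_z(u)=\frac{\im z}{|u-z|^2},$$
$$\Theta_x(z)=\int\caln_xP_z\,du=-\sum_i\im\log(x_i-z).$$
Since $\pi1_{v\le0}-\operatorname{arccot}v+v/(1+v^2)=O(1/(1+v^2))$, one has
\begin{equation}\label{count}
\big|\pi\caln_x(\re z)-\Theta_x(z)\big|\le C\im z\,\Big|\sum_i\frac1{x_i-z}\Big| .
\end{equation}
The same holds for any positive measure in place of $\sum\delta_{x_i}$.

A {\it local observable} at the energy $E$ is a nonnegative function of the
eigenvalues of the form
$$F=\Phi\Big(\sum_ih_1\big(n\rho(E)(\lambda_i-E)\big),\ldots,
\sum_ih_p\big(n\rho(E)(\lambda_i-E)\big)\Big).$$
Here $\Phi$ is a fixed smooth function which, together with its derivatives,
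grows polynomially. The $h_i$ are smooth and supported in a fixed interval. They
may depend on $n$, provided that each derivative, of order zero or more, is
$O_\prec(1)$. We say that $F$ has {\it Gaussian limit} $\bar F$ if
$\erw F(W)\to\bar F$ for every choice of energies $E=E_n$ in a compact subset of
$(-2,2)$.

We use three facts about the Gaussian ensembles with $\beta=1,2,4$. In them, and
in local observables, the doubled eigenvalues of the case $\beta=4$ are counted
once and $n$ is their number.
\begin{itemize}
\item[(G1)] The correlation functions of the points $n\rho(E)(\lambda_i-E)$
converge locally uniformly to those of $\sine_\beta$, uniformly for $E$ in
compact subsets of $(-2,2)$. The limit is a simple stationary process,
determined by its correlation functions (\cite{Me,DG}).
\item[(G2)] $\sup_u|\caln_W(u)-n\int_{-\infty}^u\rho|\prec1$ (\cite{BEY}).
\item[(G3)] If $i/n$ converges in $(0,1)$ and $\gamma_i$ is the corresponding
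quantile of $\rho$, then $n(\lambda_i-\gamma_i)/\sqrt{\log n}$ is asymptotically
normal (\cite{Gu,OR}).
\end{itemize}

\section{A local law for one sector}\label{local}

Let $G(z)=(H-z)^{-1}$, let $m$ be the Stieltjes transform of $\rho$, and put
$$\cald(\kappa,\eta_*)=\{z:\ |\re z|\le2-\kappa,\ \eta_*\le\im z\le1/\kappa\},
\qquad\psi(\eta)=\frac1{n\eta}+\frac1{\sqrt n}.$$
Throughout this section, $A$ is a deterministic traceless hermitian matrix with
$\|A\|_2\le1$.

\begin{theorem}\label{law}
Let $0<\kappa<1$ and $0<\eps\le1/20$. Uniformly in $A$ and in
$z,z_1,z_2\in\cald(\kappa,n^{-1+10\eps})$,
\begin{align}
\langle G(z)\rangle-m(z)&\prec n^\eps\psi(\im z),\label{L1}\\
\Tr G(z)A&\prec n^\eps,\label{L2}\\
\Tr\big(\im G(z_1)\,A\,\im G(z_2)\,A\big)&\prec1.\label{L3}
\end{align}
\end{theorem}

Since $\|H\|\prec1$, a dyadic decomposition of the spectrum gives
\begin{equation}\label{dyad}
|G(E+i\eta)|\prec\sum_{l\ge0:\ 2^l\eta\le1/\kappa}\im G(E+i2^l\eta).
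\end{equation}
So \eqref{L1} implies $\langle|G|\rangle\prec1$, and \eqref{L3} implies the same
bound with $|G|$ in place of $\im G$.

We will lower $\im z$ in finitely many steps. Each step first adds a Gaussian
component and then removes it. Let $B_t$ be the matrix Brownian motion for which
$B_1$ has the law of $W$. Let $V$ be an independent matrix of the same type, let
$T=o(1)$, and set
$$z_t=z+(T-t)m(z),\qquad\eta_t=\im z_t,\qquad G_t(z)=(V+B_t-z_t)^{-1}.$$

\begin{lemma}\label{zig}
Let $\eta_*\ge n^{-1+10\eps}$ and $1\le\omega\le n^\eps$. Let $\cald$ be either
$\cald(\kappa,\eta_*)$ or a subrectangle $|\re z-E|\le T$,
$\eta_*\le\im z\le T$.
\begin{itemize}
\item[(i)] If $\langle G_t(z)\rangle-m(z)\prec\omega\psi(\eta_t)$ on $\cald$ for
$t=0$, then this holds for all $t\le T$.
\item[(ii)] Suppose in addition that $\cald=\cald(\kappa,\eta_*)$ and
$\|V\|\prec1$. If $G_0$ satisfies \eqref{L2} and \eqref{L3} on $\cald$, then so
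does $G_T$.
\end{itemize}
\end{lemma}

\begin{proof}
By It\^o's formula and \eqref{cov}, $G=G_t(z)$ satisfies
\begin{equation}\label{ito}
dG=-G\,dB\,G+\big(\langle G\rangle-m(z)\big)G^2dt+\frac\iota nG^3dt.
\end{equation}
The map $z\mapsto z_t$ is bi-Lipschitz, and $\eta_t\asymp\im z+T-t$. Hence
$\int_0^t\eta_s^{-1-a}ds=O(\eta_t^{-a})$ for $a>0$. Fix any $0<\eps'\le\eps$.

(i) Stop when the error first reaches $n^{\eps'}\omega\psi(\eta_t)$ somewhere in
$\cald$. Until then it is $O(\theta^2)$, where $\theta=n^{-4\eps}$. Compare
$\langle G^2\rangle$ with a difference quotient of $\langle G\rangle$ at distance
$\asymp\theta\eta_t$. The second derivative is $O(\eta_t^{-2})$, so
$|\langle G^2\rangle|\le C+C\theta/\eta_t$, which has a bounded time integral. In
the normalized trace of \eqref{ito}, the martingale has quadratic variation
$O(n^{-2}\eta_t^{-3})dt$, and the last term is $O(n^{-1}\eta_t^{-2})dt$. Both
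contribute $O_\prec(1/n\eta_t)$. By Gronwall's inequality the error is
$O_\prec(\omega\psi(\eta_t))$. So with overwhelming probability we never stop.

(ii) Write $G_i=G_t(z_i)$ and $Q=\Tr(\im G_1A\im G_2A)$. Let $\eta$ be the smaller
of the two current imaginary parts. Stop when $Q$ first reaches $n^{\eps'}$ for
some pair. Inequality \eqref{dyad} also holds for $G_t$, because the flow moves
real parts by $O(T-t)$ only. Until the stopping time we therefore have
$$|\Tr G^2A|+\eta_t|\Tr G^3A|\le2\|G\|_2\,\big\||G|^{1/2}A|G|^{1/2}\big\|_2
\prec n^{\eps'}\sqrt{n/\eta_t}.$$
Also $\|GAG\|_2^2\le n^{\eps'}\eta_t^{-2}$. Inserting these bounds and (i) into
\eqref{ito}, we get
\begin{equation}\label{one}
\Tr G_t(z)A\prec n^{\eps+\eps'}.
\end{equation}
Next we claim that, also with $G_i^*$ in place of either $G_i$,
\begin{equation}\label{two}
\Tr G_1G_2A\prec n^{2\eps}(n\eta)^{1/4}/\eta.
\end{equation}
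If the two spectral parameters are at distance at least
$r=\eta(n\eta)^{-1/4}$, this follows from \eqref{one} and the resolvent
identity. Otherwise move the second one to a distance $\asymp r$ from the first.
By the estimate just used for $\Tr G^3A$, this changes the trace by
$O_\prec(n^\eps r\sqrt{n/\eta}/\eta)$, which is within \eqref{two}.

Now apply It\^o's formula to $Q$. Recall that $A\im G_iA\ge0$ and
$|G_i|^2\le\im G_i/\eta$. So the drift terms of \eqref{ito} contribute
$O_\prec(Qn^\eps\psi(\eta)/\eta)dt$. Likewise
$\|G_1A\im G_2AG_1\|_2\le Q/\eta$, so the martingale part has quadratic variation
$O(Q^2/n\eta^2)dt$. The covariation of the two resolvents is a combination of
terms
$$\sum_\alpha\Tr(G_2AG_1Z_\alpha G_1AG_2Z_\alpha)
=\frac1n(\Tr G_1G_2A)^2+O\Big(\frac Q{n\eta^2}\Big)$$
and their versions with adjoints. By \eqref{two}, their time integral is
$O_\prec(n^{4\eps}(n\eta)^{-1/2})$. Altogether $Q$ changes by
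$O_\prec(n^{-\eps})$. So again we never stop, and $Q\prec1$. As $\eps'$ was
arbitrary, \eqref{one} gives \eqref{L2}.
\end{proof}

\begin{lemma}\label{zag}
Let $\delta$ be a sufficiently small absolute multiple of $\eps$. Let
$\eta_*\ge n^{-1+10\eps}$ and $T\le\min(1,Cn^\delta\eta_*)$. Consider a set of
spectral parameters with $\eta_*\le\im z\le1/\kappa$ on which the resolvents of
$H(t)$ satisfy
\begin{equation}\label{apriori}
\langle|G(z)|\rangle\prec n^\delta,\qquad
\Tr\big(|G(z_1)|A|G(z_2)|A\big)\prec n^{2\delta},
\end{equation}
uniformly in $t\le T$ and in $A$. If one of \eqref{L1}, \eqref{L2}, \eqref{L3}
holds on this set for $H(T)$, then it holds for $H$.
\end{lemma}

\begin{proof}
In this proof, $\lesssim$ means an inequality up to a factor $n^{C\delta}$ with
$C$ absolute, on the events to which \eqref{lind} may be restricted. Let $G_1,G_2$
be resolvents of $H(t)$, or their adjoints, and let $\eta$ be the smaller of
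$\im z_1,\im z_2$. Put $R=|G_1|+|G_2|$, and $\tilde B=R^{1/2}BR^{1/2}$ for any
matrix $B$. Then $G_i=\tilde U_i$ with $\|U_i\|\le1$. By \eqref{apriori} and
\eqref{sizes},
$$\|\tilde A\|_2\lesssim1,\qquad\|R\|_2\lesssim\sqrt{n/\eta},\qquad
\sum_\alpha\tilde Z_\alpha^2\le2\langle R\rangle R\lesssim1/\eta.$$
Splitting off the trace of $Z_\alpha$, we find that
$\zeta_\alpha=\|\tilde Z_\alpha\|_2$ satisfies
\begin{equation}\label{zeta}
\zeta_\alpha\lesssim\|Z_\alpha\|_2+\frac{|\Tr Z_\alpha|}{\sqrt{n\eta}},\qquad
\max_\alpha\zeta_\alpha\lesssim\frac1{\sqrt{n\eta}}\le n^{-5\eps},\qquad
\sum_\alpha\zeta_\alpha^4\lesssim1.
\end{equation}
For $|s|\le n^\delta$, the resolvents of $H(t)+sZ_\alpha$ are therefore
$\tilde U_i'$, where
\begin{equation}\label{pert}
U_i'=U_i(1+s\tilde Z_\alpha U_i)^{-1},\qquad\|U_i'\|\le2.
\end{equation}
Note that
$\tilde Z_\alpha U_i'=(1+s\tilde Z_\alpha U_i)^{-1}\tilde Z_\alpha U_i$ and
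$U_i'\tilde Z_\alpha=U_i\tilde Z_\alpha(1+sU_i\tilde Z_\alpha)^{-1}$. So both
$\|\tilde Z_\alpha U_i'\tilde B\|_2$ and $\|\tilde BU_i'\tilde Z_\alpha\|_2$ are
at most $2b_\alpha$, where
\begin{equation}\label{b}
b_\alpha^2=\sum_{i=1,2}\big(\|\tilde Z_\alpha U_i\tilde B\|_2^2
+\|\tilde BU_i\tilde Z_\alpha\|_2^2\big),\qquad
\sum_\alpha b_\alpha^2\lesssim\|\tilde B\|_2^2/\eta.
\end{equation}

Let $f$ be the left side of one of \eqref{L1}, \eqref{L2}, \eqref{L3}, divided
by the right side. Let $d_p=d_{p,\alpha}$ be the supremum of
$|\partial_\alpha^pf|$ over $|s|\le n^\delta$. We claim that
\begin{equation}\label{claim}
\max_\alpha d_1\lesssim n^{-\eps},\qquad
\sum_\alpha(d_3+d_1d_2+d_1^3)\lesssim n^{-\eps}/\eta.
\end{equation}

For \eqref{L3} take $B=A$. Then $\partial_\alpha^pf$ is a sum of traces of cyclic
products of two factors $\tilde A$ and $p$ factors $\tilde Z_\alpha$, separated by
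factors $U_i'$. If $p\ge2$, the two $\tilde A$ can be matched with two distinct
neighbouring $\tilde Z_\alpha$. Hence $d_1\lesssim b_\alpha$,
$d_2\lesssim b_\alpha^2$ and $d_3\lesssim\zeta_\alpha b_\alpha^2$. Since
$b_\alpha\lesssim\zeta_\alpha$, the claim follows from \eqref{zeta} and \eqref{b}.

In the other two cases $z_1=z_2=z$, and $f=\Tr GB$ up to a constant, with
$B=n^{-\eps}A$ or $B=n^{-1-\eps}\psi(\eta)^{-1}I$. For both choices
$$\|\tilde B\|\lesssim n^{-\eps},\qquad
\|\tilde B\|_2\lesssim n^{-\eps}\min\big(\sqrt{n\eta},\,\eta^{-1/2}\big).$$
Thus $d_1\lesssim\zeta_\alpha\|\tilde B\|_2\lesssim n^{-\eps}$,
$d_2\lesssim n^{-\eps}\zeta_\alpha^2$ and $d_3\lesssim\zeta_\alpha^2b_\alpha$. By
the Cauchy-Schwarz inequality, $\sum d_3\lesssim n^{-\eps}/\eta$. Moreover
$d_1\le|\Tr Z_\alpha GBG|+n^\delta d_2$, so \eqref{cov} gives
$$\sum_\alpha d_1^2\lesssim\frac{\|\tilde B\|_2^2}{n\eta^2}+\sum_\alpha d_2^2
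\lesssim n^{-2\eps}/\eta .$$
This bounds the remaining two sums and proves \eqref{claim}.

Now apply \eqref{lind} to $F=1+|f|^{2p}$ with $p\ge2$ fixed. By \eqref{claim},
the perturbation $sZ_\alpha$ changes $f$ by at most $1$. Hence, for $\delta/\eps$
small and $n$ large,
$|\frac d{dt}\erw F|\le n^{C\delta-\eps}\eta^{-1}\erw F\le T^{-1}\erw F$. So
$\erw F(H)\le e\,\erw F(H(T))\prec1$, and Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
On the strip $n^{-\delta}\le\im z\le1/\kappa$, condition \eqref{apriori} is
trivial. There $W=H(1)$ satisfies \eqref{L1} by (G2). It satisfies \eqref{L2} by
Gaussian concentration, since $\erw(W-z)^{-1}$ is a scalar matrix. By Lemma
\ref{zag} with $T=1$, \eqref{L1} and \eqref{L2} hold for $H$ on the whole strip.
For $\im z_i\ge1/\log n$, \eqref{L3} is trivial.

Suppose now that the three bounds hold on $\cald(\kappa,\eta_0)$, where
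$\eta_0\le1/\log n$, for every $\kappa$ and for all laws subject to bounds of
the form \eqref{mom}. Put $\eta_*=\max(n^{-\delta}\eta_0,n^{-1+10\eps})$ and
$T=C_\kappa\eta_0$. For $V=\sqrt{1-T}\,H$ and $w=z_0/\sqrt{1-T}$ we have
$$G_0(z)=(1-T)^{-1/2}G(w),\qquad m(z)=(1-T)^{-1/2}m(w).$$
If $C_\kappa$ is large, $z\in\cald(\kappa,\eta_*)$ implies
$w\in\cald(\kappa/2,\eta_0)$. So Lemma \ref{zig} gives the three bounds for
$H(T)$ on $\cald(\kappa,\eta_*)$. The induction hypothesis also applies to each
$H(t)$. Since $\eta\im G(E+i\eta)$ increases with $\eta$, it yields
\eqref{apriori} by way of \eqref{dyad}. Lemma \ref{zag} then gives the three bounds
for $H$ on $\cald(\kappa,\eta_*)$. After $O(1/\delta)$ steps we are done.
\end{proof}

\begin{cor}\label{counting}
There is an absolute constant $0<c_0\le1/10$ such that
$D(u)=\caln_H(u)-n\int_{-\infty}^u\rho$ satisfies
$$D(u)\prec n^{1-c_0},\qquad D(u)-D(E)\prec1+n^{1-c_0}|u-E|,$$
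uniformly in $u\in\rr$ and $|E|\le2-\kappa$.
\end{cor}

\begin{proof}
Use \eqref{count} and
$\Theta_H(z)-\Theta_H(z')=n\im\int_{z'}^z\langle G(w)\rangle dw$. For the first
bound take $\eps=1/20$. Integrate along $\im w=n^{-\delta}$, where \eqref{L1} was
proved for all real parts, starting from a point of size $O_\prec(1)$ to the left
of the spectrum. The second bound follows from the first if $|u-E|\ge\kappa/2$.
Otherwise put $\eta=n^{-1+10\eps}$, and join $E+i\eta$ to $u+i\eta$ along three
sides of a rectangle of height $|u-E|$. By \eqref{L1} the error is
$O_\prec(n^{10\eps}+n^{1/2+\eps}|u-E|)$, and $\eps$ is arbitrary.
\end{proof}

\begin{cor}\label{compare}
Let $F=\prod_{j\in J}F_j(H_j)$ be a product of local observables, at bulk
energies, of sectors of size at most $n$. Suppose that $|J|$ is bounded. Alternatively,
suppose that $|J|\prec1$, that all $F_j\le1$, and that the sizes are $n^{1-o(1)}$.
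Then for $t\le n^{-9/10}$,
$$\erw F(H(t))-\erw F(H)=O(n^{-1/5}).$$
\end{cor}

\begin{proof}
Put $\nu_\alpha^j=\|Z_\alpha^j\|_2+|\Tr Z_\alpha^j|$, so that
$\sum_\alpha(\nu_\alpha^j)^3=O(\sqrt n)$ by \eqref{sizes}. We first show that, for
$0\le p\le3$ and with $\prec$ referring to the size of the sector,
\begin{equation}\label{der}
\partial_\alpha^pF_j\prec(\nu_\alpha^j)^p
\end{equation}
at the points which occur in \eqref{lind}. Drop the index $j$, and put
$\eta=n^{-1+10\eps}$ and $R=|G(E+i\eta)|$. By Theorem \ref{law},
$\|\tilde Z_\alpha\|_2\prec\min(\nu_\alpha,n^{-5\eps})$, $\langle R\rangle\prec1$ and
$\|R\|_2\prec n$. By \eqref{pert}, the resolvent $G'$ of $H(t)+sZ_\alpha$
satisfies $\im G'(E+i2^l\eta)\le2R$. By \eqref{dyad} we get
$|G'(z)|\prec\eta|\im z|^{-1}R$ for $z=E+O(1/n)$. In particular there are
$O_\prec(n\eta)$ eigenvalues within $O(1/n)$ of $E$, and for $1\le p\le3$
$$\partial_\alpha^p\Tr G'(z)\prec n\,\nu_\alpha^p\,(\eta/|\im z|)^{4}.$$
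By the Helffer-Sj\"ostrand formula, each linear statistic in $F_j$ is the
integral of $\Tr G'(z)$ over $z=E+O(1/n)$ against a planar density of size
$O_\prec(n|n\im z|^4)$. Since $\eps$ is arbitrary, \eqref{der} follows.

For sectors of size $n_j\le n^c$ we use instead the trivial bound
$|\partial_\alpha^pF_j|\le Cn_j^C(\nu_\alpha^j)^p$. For small $c$ these sectors
cost a factor of at most $n^{1/10}$ in total. So the right side of \eqref{lind} is
$O_\prec(n^{3/5})$, and we integrate over $[0,t]$.
\end{proof}

\section{Dyson Brownian motion at a fixed energy}\label{dbm}

From now on $n$ is the size of the sector over $\rr$, $\cc$ or $\hh$.

\begin{theorem}\label{relax}
Let $F$ be a local observable with Gaussian limit $\bar F$, at an energy
$|E|\le2-\kappa$, and let $n^{c_0/8}\le T\le n^{c_0/2}$. Then
$\erw[F(H(T/n))\mid H]\to\bar F$, uniformly on an event of overwhelming
probability.
\end{theorem}

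In this section we multiply all lengths and times by $n$, and write $e=nE$ and
$\rho=\rho(E)$. Given $H$, the spectrum of $H(T/n)$ then has the law of $x(T)$,
where
\begin{equation}\label{sde}
dx_i=\sqrt{2/\beta}\,db_i+\sum_{j\ne i}\frac{dt}{x_i-x_j}
\end{equation}
and $x(0)$ is the spectrum of $n\sqrt{1-T/n}\,H$. This equation has a unique strong
solution, without collisions for $t>0$ (\cite[Sec.\ 4.3]{AGZ}). We drive all
solutions by the same Brownian motions. The difference $u=x-y$ of two solutions
satisfies
\begin{equation}\label{par}
\dot u_i=\sum_{j\ne i}c_{ij}(u_j-u_i),\qquad
c_{ij}=\frac1{(x_i-x_j)(y_i-y_j)}>0 .
\end{equation}
So the flow preserves the coordinatewise order, and $\max|u_i|$ does not increase.

Let $\caln_t$, $\Theta_t$, $m_t$ and $\gamma_i(t)$ be the counting function, its
Poisson integral, the Stieltjes transform and the quantiles of the semicircle of
mass $n$ and radius $2n\sqrt{1-(T-t)/n}$. Call $i$ a bulk index if
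$|\gamma_i(T)|\le(2-\kappa/2)n$. A characteristic is a line $z_t$ along which
$m_t(z_t)=m$ is constant and $\dot z_t=-m$. These are the lines of Lemma
\ref{zig}, which by Brownian scaling applies with any terminal time $t\le T$. Put
$\eta_t=\im z_t$ and $s(z)=\sum_i(x_i-z)^{-1}$. Along a characteristic
$\frac d{dt}\Theta_t(z_t)=-\frac12\im m^2$, and It\^o's formula gives
\begin{equation}\label{theta}
d\big[(\Theta_{x(t)}-\Theta_t)(z_t)\big]=-\sqrt{\tfrac2\beta}\sum_iP_{z_t}(x_i)\,db_i
+\im\Big[\tfrac12(s-m)^2+\big(\tfrac1\beta-\tfrac12\big)s'\Big]dt .
\end{equation}

Call a configuration $x$ {\it regular at time $t$} if, uniformly in $v\in\rr$,
$$\caln_x(v)-\caln_t(v)\prec1+n^{-c_0}|v-e|.$$
The semicircles depend on $T-t$ only. So restarting at time $t$ reproduces the
present setting with $T-t$ in place of $T$. In the next three lemmas we
therefore allow $n^c\le T\le n^{c_0/2}$ for any fixed $c>0$. Let $y$ be the
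solution with $y(0)=\gamma(0)$.

\begin{lemma}\label{rigid}
Suppose that $\caln_{x(0)}-\caln_0\prec1$ uniformly. Consider a characteristic
which ends at time $t$ above the bulk, with $n^\eps\le\eta_t\le n$. Then the drift in
\eqref{theta} integrates to $O_\prec(\eta_t^{-1}+n^{-1/2})$. Moreover
$y_i(t)-\gamma_i(t)\prec1$ for bulk indices, and $y(t)$ is regular at time $t$, for
all $t\le T$.
\end{lemma}

\begin{proof}
Initially $s-m\prec1/\eta_0$, by integration by parts. Lemma \ref{zig}(i) gives
$s-m\prec1/\eta+n^{-1/2}$ at later times. Cauchy's formula then gives
$s'\prec\eta^{-2}+n^{-1/2}\eta^{-1}+n^{-1}$. This proves the first claim. The
quadratic variation in \eqref{theta} is $O(\im s/\eta)dt$, which integrates to
$O(\log n)$. So $\Theta_{y(t)}-\Theta_t\prec1$ at height $n^\eps$ above any compact
part of the bulk. By \eqref{count}, $\caln_{y(t)}-\caln_t\prec1$ there. Elsewhere we
use Weyl's inequality in the matrix model, which gives
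$y_i(t)-y_i(0)\prec\sqrt{nT}\le n^{1-c_0}$.
\end{proof}

For a deterministic radius $r\prec1$, let $d_r(x,\hat x)$ be the maximum of
$\min(1,|x_i-\hat x_i|)$ over those $i$ for which $x_i$ or $\hat x_i$ is within $r$ of
$e$. Note that $d_r(x,\hat x)\le d_{r+1}(x,x')+d_{r+1}(x',\hat x)$.

\begin{lemma}\label{stable}
Let $x(0)$ and $\hat x(0)$ be regular. Then $x(T)$ has $O_\prec(1)$ points within
$r$ of $e$, and
$$d_r(x(T),\hat x(T))\prec\int\big|\caln_{x(0)}-\caln_{\hat x(0)}\big|\,P_{e+iT}\,dv .$$
\end{lemma}

\begin{proof}
Regular data satisfy $s(z)-m_0(z)\prec1/\im z$ for $z=e+O(T)$. Apply Lemma
\ref{zig}(i) on the small rectangle. It gives $s-m\prec1/\eta_t$ along the
characteristic with $z_T=e+in^\eps$. At $t=T$ this proves the first claim.

Let $x^\pm$ be the solutions started from the coordinatewise maximum and minimum
of the two data, which are regular too. Both $x$ and $\hat x$ stay between $x^-$
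and $x^+$. Put
$$\Delta_t=(\Theta_{x^-(t)}-\Theta_{x^+(t)})(z_t)
=\sum_i\int_{x_i^-}^{x_i^+}P_{z_t}\,dv\ge0.$$
Writing differences as integrals over the same intervals, we obtain
$$|s^+-s^-|+\eta_t|(s^+-s^-)'|+\sum_i|P_{z_t}(x_i^+)-P_{z_t}(x_i^-)|
\le C\Delta_t/\eta_t .$$
Subtract the two equations \eqref{theta}. Unless the data coincide, it follows
that both the drift and the quadratic variation of $\log\Delta_t$ are
$O_\prec(\eta_t^{-2})dt$. Hence $\Delta_T\le2\Delta_0$ with overwhelming
probability. Now $\Delta_0$ is comparable to the integral in the statement, and
$d_r(x(T),\hat x(T))\le Cn^\eps\Delta_T$. Since $\eps$ is arbitrary, the lemma
follows.
\end{proof}

The next lemma says that regular initial data are remembered only through a
shift. Define
$$a_T(x)=\frac1{\pi\rho}\big(\Theta_{\gamma(0)}-\Theta_x\big)\big(e+Tm(E)\big).$$
The horizontal derivative of $\Theta_x$ is $\im s$. So for regular $x$ and
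$\sigma\prec1$,
\begin{equation}\label{shift}
a_T(x)\prec1,\qquad a_T(x+\sigma)=a_T(x)+\sigma+O_\prec(1/T).
\end{equation}

\begin{lemma}\label{homog}
Let $x(0)$ be deterministic and regular, and put $a=a_T(x(0))$. Then
$\erw\,d_r(x(T),y(T)+a)\prec T^{-1/10}$.
\end{lemma}

\begin{proof}
Put $L=T^{11/10}$, $\ell=T^{9/10}$, $\tau=T^{4/5}$ and $\eta=T^{1/5}$.

We first localize the data. Write $\gamma_i=\gamma_i(0)$. Let $q\prec1$ be the
maximum of $|x_i(0)-\gamma_i|$ over $|\gamma_i-e|\le2L$, and put
$q_i=q\min(1,(2-|\gamma_i-e|/L)_+)$. Replace $x_i(0)$ by the nearest point of
$[\gamma_i-q_i,\gamma_i+q_i]$. The new configuration is ordered, since
$\gamma_i\pm q_i$ increase with $i$. Its counting function is unchanged within
$L/2$ of $e$. So the integral in Lemma \ref{stable}, and also the change in $a$,
are $O_\prec(T/L+Tn^{-c_0})=O_\prec(T^{-1/10})$.

We may thus assume that $u=x-y$ satisfies $\sum u_i(0)^2\prec L$ and
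$\max|u_i(t)|\prec1$, and that Lemma \ref{rigid} applies to $x$. By \eqref{par},
$$\frac d{dt}\sum_iu_i^2=-\mathcal E,\qquad
\mathcal E=\sum_{i\ne j}c_{ij}(u_i-u_j)^2 .$$
Hence there is a deterministic time $t\in[T-2\tau,T-\tau]$ with
$\erw\mathcal E(t)\prec L/\tau$. From now on $u_i$, $\gamma_i$ and $\mathcal E$ are
taken at this time.

Let $|\gamma_i-e|\le\ell$, and consider the characteristic through
$w=\gamma_i+\sqrt{-1}\,\eta$ at time $t$. Subtract the equations \eqref{theta} for
$y$ and $x$. At height $\eta'$, the difference of the martingales has quadratic
variation $O_\prec(\eta'^{-3})$ per unit time. So this difference is
$O_\prec(1/\eta)$, as are the drifts. The characteristic starts within $O(\ell)$ of
$e+Tm(E)$, where the gradient of $\Theta_{y(0)}-\Theta_{x(0)}$ is $O_\prec(1/T)$.
Therefore
$$\sum_j\int_{y_j}^{x_j}P_w\,dv=\pi\rho a+O_\prec(1/\eta+\ell/T).$$
The left side is $\sum_ju_jP_w(\gamma_j)+O_\prec(1/\eta)$, where the sum may be
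restricted to bulk indices. Also $\sum_jP_w(\gamma_j)=\pi\rho+O_\prec(1/\eta)$. By
Lemma \ref{rigid}, $P_w(\gamma_j)\le C\eta(i-j)^{-2}\prec\eta c_{ij}$ for $j\ne i$.
The Cauchy-Schwarz inequality now gives
$$|u_i-a|\prec\Big(\eta\sum_{j\ne i}c_{ij}(u_i-u_j)^2\Big)^{1/2}+T^{-1/10}.$$
For the other indices $u_i-a\prec1$. Summing against $P_{e+\sqrt{-1}\tau}$, we get
$$\int\big|\caln_{x(t)}-\caln_{y(t)+a}\big|\,P_{e+\sqrt{-1}\tau}\,dv
\prec(\eta\mathcal E/\tau)^{1/2}+T^{-1/10}+\tau/\ell .$$
The expectation of the right side is $O_\prec(T^{-1/10})$, because
$\eta L/\tau^2=T^{-3/10}$. Both $x(t)$ and $y(t)+a$ are regular at time $t$. It
remains to apply Lemma \ref{stable} on $[t,T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{relax}]
We first show that $\erw F(x(T))\to\bar F$ for deterministic regular data $x(0)$.
By Lemma \ref{homog} and the bound on the number of points near $e$,
$$\erw F(x(T))=\erw F(y(T)+a)+o(1),\qquad a=a_T(x(0)).$$
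Put $S=\sqrt T$. Let $\hat y$ be the solution started from $\gamma(T-S)$ at time
$T-S$, and put $\chi(\sigma)=\erw F(\hat y(T)+\sigma)\ge0$. This function is bounded
by a power of $n$, and its Lipschitz constant is $O_\prec(1)$ for $\sigma\prec1$.
Apply Lemma \ref{homog} once more, conditionally on the past, on $[T-S,T]$. Using
\eqref{shift}, we obtain
$$\erw F(x(T))=\erw\chi\big(a+a_S(y(T-S))\big)+o(1).$$
Consider \eqref{theta} for $y$ along $z_t=e+(T-t)m(E)$, $t\le T-S$. By Lemma
\ref{rigid}, dropping the drift and replacing $y_i$ by $\gamma_i(t)$ costs
$O_\prec(1/S)$. So $a_S(y(T-S))=b+g+O_\prec(1/S)$, where $b\prec1$ is deterministic
and $g$ is centered Gaussian with variance
$$V=\frac2{\beta\pi^2\rho^2}\int_0^{T-S}\sum_iP_{z_t}(\gamma_i(t))^2dt
\asymp\int_0^{T-S}\frac{dt}{T-t}\asymp\log n.$$
With $\varphi(\sigma)=\erw\chi(\sigma+b+g)$, we have shown that
\begin{equation}\label{phi}
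\erw F(x(T))=\varphi\big(a_T(x(0))\big)+o(1).
\end{equation}

We claim that $\varphi(\sigma_n)\to\bar F$ for every deterministic $\sigma_n\prec1$.
Let $x(0)$ be the spectrum of $n\sqrt{1-T/n}\,W$. It is regular by (G2), and $x(T)$
has the law of the spectrum of $nW$. Write $a_W=a_T(x(0))$. Applying \eqref{phi}
and \eqref{shift} to translates of $x(0)$, we get
\begin{equation}\label{conv}
\erw\varphi(a_W+\sigma)\to\bar F\quad\text{for all deterministic }\sigma\prec1 .
\end{equation}
Let $\gamma_i(T)$ be the quantile nearest to $e$. By Lemma \ref{homog},
$x_i(T)=y_i(T)+a_W+o(1)$ in probability, and the two terms are independent. So
(G3) shows that $\alpha_n=(a_W-\operatorname{median}a_W)/\sqrt V$ is tight. It also
shows that every limit $\alpha$ is a convolution factor of a normal law. In
particular the characteristic function of $\alpha$ has no zeros.

The function $\varphi_n(v)=\varphi(\sigma_n+v\sqrt V)$ is the convolution of a
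nonnegative function with the standard normal density. By \eqref{conv} and
tightness, the integrals of this nonnegative function over unit intervals in any
range $|v|\le n^{o(1)}$ are bounded by a constant. The contribution from outside
such a range is negligible, in view of the polynomial bound on $\chi$ and
$\alpha_n\prec1$. So along a subsequence, $\varphi_n$ converges locally uniformly to a
bounded continuous function $\varphi_\infty$. By \eqref{conv},
$\erw\varphi_\infty(v+\alpha)=\bar F$ for all $v$. Wiener's Tauberian theorem gives
$\varphi_\infty\equiv\bar F$. This proves the claim, and with it the assertion for
regular data. The energy was allowed to depend on $n$ throughout.

Finally let $x(0)$ be the spectrum of $n\sqrt{1-T/n}\,H$. Choose $e'$ with
$\caln_0(e')=\caln_{x(0)}(e)$. By Corollary \ref{counting}, $e'-e\prec n^{1-c_0}$. The
semicircle density is bounded, and Lipschitz in the bulk. So the same corollary
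gives
$$\caln_{x(0)}(e+v)-\caln_0(e'+v)\prec1+n^{-c_0}|v| .$$
On an event of overwhelming probability, this holds with a deterministic factor
$n^{o(1)}$. Thus $x(0)+e'-e$ is regular with respect to the energy $E'=e'/n$. The
flow commutes with translations, and replacing $\rho(E)$ by $\rho(E')$ changes $F$
by $O_\prec(n^{-c_0})$. The theorem follows.
\end{proof}

\section{Independence and superposition}\label{sup}

The Gaussian components of different sectors are independent. So, given
$(\xi_\alpha)$, the matrices $H_j(t)$ are independent.

\begin{proof}[Proof of Theorem \ref{main}]
Let $F_j$ be a product of linear statistics of $H_j$ with fixed, smooth, compactly
supported, nonnegative test functions. By (G1) it has a Gaussian limit $\bar F_j$,
namely the corresponding moment of $\sine_{\beta_j}$. We show by induction on $l$
that $\erw\prod_jF_j\to\prod_j\bar F_j$. Passing to a subsequence, assume that $n_1$
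is the largest size, and put $t=n_1^{-1+c_0/4}$. By Corollary \ref{compare} and
conditional independence,
$$\erw\prod_jF_j(H_j)=\erw\Big[\erw\big[F_1(H_1(t))\mid H_1\big]
\prod_{j>1}F_j(H_j(t))\Big]+o(1).$$
By Theorem \ref{relax}, the conditional expectation is $\bar F_1+o(1)$ outside a
negligible event. The remaining product is nonnegative. By Corollary
\ref{compare} and the induction hypothesis, its expectation tends to
$\prod_{j>1}\bar F_j$. General test functions follow by linearity and approximation.
The moments determine the limit, so we also have convergence in law.
\end{proof}

We turn to Theorem \ref{super}. Fix a smooth, compactly supported $h\ge0$. Call
$s=n_j\rho(E)(\lambda-E)$, for $\lambda\in\operatorname{spec}H_j$, the points of sector
$j$, and put
$$U_j=1-\exp\Big(-\sum_sh(s/w_j)\Big),\qquad a=\int(1-e^{-h}).$$
Let $w\,u_\beta(w)$ be the expectation of the same expression for $\sine_\beta$, with
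$w$ in place of $w_j$. Then $u_\beta$ is continuous on $[0,1]$, with $u_\beta(0)=a$.
Put $\omega_0=1-\sum_j\omega_j$. In terms of Laplace functionals, we have to show that
\begin{equation}\label{goal}
\erw\prod_j(1-U_j)\longrightarrow
e^{-a\omega_0}\prod_{j:\,\omega_j>0}\big(1-\omega_ju_{\beta_j}(\omega_j)\big).
\end{equation}

One observation is used in both cases. Let $Y_j\in\frp$ be the element which
translates the points of sector $j$ by one unit and leaves the other sectors
fixed. Its squared norm is $\beta_j/(2\rho(E)^2)$, and
$Y_j=\sum_\alpha v_\alpha e_\alpha$ with $v_\alpha=\Tr e_\alpha Y_j$. Suppose that
the $\xi_\alpha$ have bounded Fisher information. Then
$S_j=-\sum_\alpha v_\alpha(f_\alpha'/f_\alpha)(\xi_\alpha)$ satisfies
\begin{equation}\label{score}
\erw S_j^2\le C,\qquad
\frac d{d\sigma}\erw\Psi(X+\sigma Y_j)=\erw\big[S_j\Psi(X+\sigma Y_j)\big]
\end{equation}
for bounded Lipschitz functions $\Psi$, by integration by parts. In particular each
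of the $n_j$ ordered points then has a density bounded by a constant.

\begin{proof}[Proof of Theorem \ref{super} under (b)]
Here $\prec$ refers to $N$. We have $k\prec1$ and $K\ge\sqrt N/2$.

First we discard the sectors with $n_j\le N^{1/100}$. Put $\eta=N^{-1/20}$ and
$f=\eta\im\Tr(H_j-E-i\eta)^{-1}$, so that $U_j\le2f$ for large $N$. In the Gaussian
case the density bound gives $\erw f\le Cn_j^2\eta$. In the model \eqref{free} one
has $\|Z_\alpha\|\le2N^{-1/2}$. Hence the right side of \eqref{lind} is
$O(\eta^{-3}N^{-1/2}n_j)$. So $\erw U_j=O(N^{-3/100})$, and the sum over these sectors
tends to zero.

Next put $w_*=1/(k\log N)$, and consider any other sector with $w_j\le w_*$. Choose
a smooth, compactly supported $h_0\ge0$ with $h_0\ge1$ on an interval containing
$0$ and the support of $h$. Then $U_j\le\sum_sh_0(s/w_*)$. The right side divided by
$w_*$ is a local observable, with Gaussian limit $\int h_0$ by (G1). Corollary
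\ref{compare} and Theorem \ref{relax} give $\erw U_j=O(w_*)$, uniformly in $j$. These
sectors contribute $O(1/\log N)$ in total, so they may be discarded too.

The remaining sectors have sizes $n_1^{1-o(1)}$. By Corollary \ref{compare} we may
replace all of them by $H_j(t)$, with $t=n_1^{-1+c_0/4}$. They are then conditionally
independent, and each $U_j/w_j$ is a local observable. Along any sequence of
sectors of type $\beta$ with $w_j\to w\in[0,1]$, its Gaussian limit is $u_\beta(w)$.
For $w=0$ this uses the convergence of the one-point function and the boundedness
of the two-point function in (G1). So Theorem \ref{relax} gives
$$\erw[U_j\mid(\xi_\alpha)]=w_j\big(u_{\beta_j}(w_j)+o(1)\big),$$
uniformly in $j$ and with overwhelming probability. Multiplying over $j$ yields
\eqref{goal}.
\end{proof}

Under (a) there may be arbitrarily many sectors, and the window may be
arbitrarily short compared with the level spacing of each. We use \eqref{score}
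to pass from this window to one on which Theorem \ref{main} applies.

\begin{proof}[Proof of Theorem \ref{super} under (a)]
The density bound gives $\erw U_j\le Cn_jw_j$. Choose $L\to\infty$ so slowly that
$L\sum_{n_j\le L}w_j\to0$, and discard the sectors of size at most $L$. Theorem
\ref{main} then applies, uniformly, to any bounded number of the remaining ones. So
if $R\to\infty$ slowly enough, $\erw\prod_{j\le R}(1-U_j)$ tends to the product in
\eqref{goal}, and $\sum_{j>R}w_j\to\omega_0$. Moreover $w_j\le1/R$ and $\erw U_j\to0$,
uniformly in $j>R$. For $0\le\theta\le1$ put
$$\Psi=\prod_{j\le R}(1-U_j)\prod_{j>R}(1-\theta U_j),\qquad g(\theta)=\erw\Psi .$$
Let $\Psi_j$ be the same product without its $j$th factor. Then
$g'(\theta)=-\sum_{j>R}\erw[\Psi_jU_j]$.

Fix a small $\delta>0$. Let $U_j(\sigma)$ be $U_j$ with $s-\sigma$ in place of $s$, and
put $\bar U_j=\delta^{-1}\int_0^\delta U_j(\sigma)d\sigma$. Let $N_j$ be the number of
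points of sector $j$ in $[-\delta,2\delta]$. For large $N$ and $j>R$ we have
$\delta\bar U_j\le Cw_jN_j$, and $\erw N_j^2\le C\delta$ by Theorem \ref{main}. Since
$\Psi_j$ is not affected by a translation of sector $j$, \eqref{score} gives
$$\big|\erw[\Psi_j(U_j-\bar U_j)]\big|
\le\int_0^\delta\erw\big[|S_j|U_j(\sigma)\big]d\sigma\le Cw_j\sqrt\delta .$$
As $w_j\to0$ and the sine processes are simple, $\bar U_j/w_j$ is asymptotically
distributed as $a/\delta$ times the number of points of $\sine_{\beta_j}$ in
$[0,\delta]$. By Theorem \ref{main} this holds with convergence of moments, and with
asymptotic independence for any two sectors, uniformly. Hence
$\sum_{j>R}\bar U_j\to a\omega_0$ in $L^2$. Finally $|\Psi_j-\Psi|\le U_j$, and
$$\sum_{j>R}\erw[U_j\bar U_j]\le C_\delta\max_{j>R}(\erw U_j)^{1/2}\to0 .$$
Putting these estimates together, we have
$g'(\theta)=-a\omega_0g(\theta)+O(\sqrt\delta)+o(1)$, uniformly in $\theta$. Since
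$\delta$ is arbitrary, $g(1)=e^{-a\omega_0}g(0)+o(1)$, which is \eqref{goal}.
\end{proof}

\end{document}
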